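# CERTIFYING FACTOR SEPARATION WITHOUT INDEPENDENCE: THE EXACT ENVELOPE IS GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent latent factors, the largest leakage compatible with upper bounds on intervention losses is the value of a fractional-cover linear program. Dependence can make that value arbitrarily too small. We determine the exact replacement when the factors are known only to satisfy bounds on their pairwise conditional maximal correlations. If the matrix of bounds has largest eigenvalue below one, the worst leakage over all laws and all encoders equals a semidefinite program with one row per forbidden factor. A linear function of a Gaussian vector attains it. Masks may overlap arbitrarily, and an action may be any randomized sequence of block refreshes. For every other matrix, a reduced program gives the exact answer for positive loss bounds. The proof shows that one Gaussian law maximizes the norm of every nonnegative polynomial in the refresh operators, extending a recent sharp bound for disjoint blocks. Hard interventions with unknown outcome laws cost exactly a factor of two.

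## 1 INTRODUCTION

An encoder output assigned to one factor should respond little to interventions on the others. Anonymous (2027, Theorem 3) determined exactly what upper bounds on these responses imply under a product reference law. The worst compatible leakage is the value of a linear program (LP), and an additive function attains it.

Independence enters at every step of that argument. It makes the refresh operators commute, so that one orthogonal decomposition diagonalizes them all. For dependent factors the decomposition is unavailable and the conclusion is false. Take two standard Gaussian factors with correlation close to one. Their sum has variance close to four, yet it hardly moves when either factor is redrawn given the other.

We ask what the measured losses certify when a matrix $A$ bounds the conditional dependence of each pair of forbidden factors. Inflating the LP by a global constant cannot give the exact answer, because a mask that refreshes two dependent factors together is far more informative than two masks that refresh them separately.

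Our main result, Theorem 2, gives the exact answer when $\lambda_{\max}(A)<1$. The supremum over all laws and all square-integrable encoders is attained by a linear function under the Gaussian law with precision $\mathrm{Id}-A$. It is computed by a semidefinite program (SDP) that reduces to the earlier LP at $A=0$. The theorem also covers sequential and randomly failing interventions. Theorem 4 removes the spectral condition on $A$.

## 2 RELATED WORK

The protected residual, the envelope problem and its solution for product laws are due to Anonymous (2027). We also use that paper's validation scheme.

Bounding a global gap by pairwise angles goes back to work on Kazhdan's property (T). Kassabov (2011) showed that positive definiteness of $\mathrm{Id}-A$ is the exact criterion and gave sharp estimates, which in our terms concern singleton masks. Peyre (2010) tensorized maximal correlations. Leake & Oveis Gharan (2025) introduced the pairwise matrix for spin systems under the name spectral influence.

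The closest result is Theorem 3 of Leake & Li (2026), who also survey the recent single-site bounds. They obtain the sharp gap for uniform updates of disjoint blocks under a marginal law, and observe that the same Gaussian attains it. In our terms, their theorem treats equal weights on masks that are disjoint outside one common core. For general weights, Caputo & Salez (2024, Theorem 3) prove an entropy inequality for Gaussian free fields whose constant is $1-\lambda_{\max}(A)$ times the minimum coverage. We obtain the optimal variance constant over the whole class for every weighting of every mask family, and for compositions of refreshes. Section 6 shows unbounded gains over both the coverage bound and a partition into disjoint blocks.

Our method is an $L^2$ version of Dobrushin's (1970) technique of propagating coordinate sensitivities by nonnegative matrices; see also Dyer et al. (2009). Deducing a spectral bound from such decay is a standard step (for example, Peyre, 2010, Section 0.3). Oppenheim (2016) gives angle criteria for the convergence of products of projections. The extremal role of ferromagnetic Gaussians has a precedent for gradient inequalities (Menz, 2014).

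## 3 DEPENDENT FACTORS AND THE PROTECTED ERROR

Let $C=(C_1,\dots,C_K)$ have law $Q$ on a product of standard Borel spaces. Fix an output $G=F_j\in L^2(Q)$, a set $D\ni j$ of allowed factors, and the forbidden set $I=[K]\setminus D$, of size $n\ge1$. For $T\subseteq I$, put

$$P_TG=\mathbb E_Q[G\mid C_{-T}],\qquad E_T=\mathrm{Id}-P_T,\qquad \mathcal R(G;Q)=\|E_IG\|^2 .$$

Thus $\mathcal R=\mathbb E\operatorname{Var}(G\mid C_D)$ is the residual $\mathcal R_j^{\rm allow}$ of Anonymous (2027).

**Assumption 1 (Connected fibers).** *For every nonempty $T\subseteq I$, $\bigcap_{i\in T}\operatorname{ran}P_i=\operatorname{ran}P_T$.*

This property holds for product laws and depends only on null sets. It therefore holds whenever $Q$ has a positive density with respect to a product law.

For distinct $i,k\in I$, define

$$\rho_{ik}(Q)=\|P_iP_k-P_{\{i,k\}}\| .$$

This is the supremum of $\langle f,g\rangle$ over unit vectors $f\in\operatorname{ran}P_i$ and $g\in\operatorname{ran}P_k$ annihilated by $P_{\{i,k\}}$. By conditioning and Cauchy–Schwarz, it is at most any almost-sure bound on the maximal correlation of $C_i$ and $C_k$ given the other factors.

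Let $A$ be a symmetric, entrywise nonnegative $I\times I$ matrix with zero diagonal. Write $\mathcal Q(A)$ for the class of all laws, on all such spaces, that satisfy Assumption 1 and $\rho_{ik}\le A_{ik}$. Product laws belong to $\mathcal Q(0)$. No bound is placed on correlations between allowed and forbidden factors.

Refreshing $T$ means redrawing $C_T$ from its conditional law given $C_{-T}$. An *action* $a$ draws a word $w=(T_1,\dots,T_\ell)$ of subsets of $I$ from a finitely supported law $\pi_a$, independently of the state, and refreshes these blocks in order. It takes $C\sim Q$ to $C'\sim Q$, and its half-energy is

$$e_a(G;Q)=\tfrac12\mathbb E\big(G(C')-G(C)\big)^2=\langle G,(\mathrm{Id}-W_a)G\rangle,\qquad W_a=\sum_w\pi_a(w)P_{T_1}\cdots P_{T_\ell}. \tag{1}$$

A *mask action* always refreshes one block $T_a$. These are the actions of Anonymous (2027). A finite action family *covers* $I$ if every $i\in I$ is refreshed with positive probability by some action.

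## 4 FROM PAIRWISE DEPENDENCE TO AN OPTIMAL CERTIFICATE

### 4.1 A Gaussian comparison for refresh operators

Suppose $\lambda_{\max}(A)<1$. Put $M=\mathrm{Id}-A$ and give $\mathbb R^I$ the inner product $\langle x,x'\rangle_*=x^\top M^{-1}x'$. Let $N_T$ be $(M_{TT})^{-1}$ padded with zeros, and set

$$H_T=\mathrm{Id}-MN_T .$$

Since $N_T$ is symmetric and $N_TMN_T=N_T$, the matrix $H_T$ is the $*$-orthogonal projection onto $\{x:x_T=0\}$.

Let $Q_A$ be any nondegenerate centered Gaussian law whose precision matrix has $I\times I$ block $M$. Its partial correlations on $I$ are $A_{ik}$. The maximal correlation of a Gaussian pair equals its absolute correlation (Gebelein, 1941), so $Q_A\in\mathcal Q(A)$.

**Theorem 1 (Gaussian comparison).** *Let $\lambda_{\max}(A)<1$ and $Q\in\mathcal Q(A)$. Let $p$ be a polynomial with nonnegative coefficients in noncommuting variables indexed by the subsets of $I$. Then*

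$$\|p(P)E_I\|\le\|p(H)\|_* , \tag{2}$$

*where $p(P)$ and $p(H)$ substitute $P_T$ and $H_T$ for the variables. Equality holds for $Q=Q_A$.*

The proof follows the vector $d(f)=(\|E_if\|)_{i\in I}$ and shows that $d(P_Tf)\le H_T\,d(f)$ entrywise. Such inequalities survive sums and products, whether or not the operators commute. Appendices A.1 and A.2 give the details.

### 4.2 The exact envelope

For an action $a$, let $H_a=\sum_w\pi_a(w)H_{T_1}\cdots H_{T_\ell}$, and let $N_a$ be the symmetric part of $M^{-1}(\mathrm{Id}-H_a)$. A mask action has $N_a=N_{T_a}$. Given finite bounds $u_a\ge0$, define

$$\begin{aligned}\mathcal C_A(u)&=\sup_{x\ge0}\Big\{x^\top M^{-1}x:\ x^\top N_ax\le u_a\ \text{ for all }a\Big\}\\&=\inf_{y\ge0}\Big\{\sum_ay_au_a:\ \sum_ay_aN_a\succeq M^{-1}\Big\}.\end{aligned} \tag{3}$$

The first program maximizes a convex function. Its equality with the SDP is part of the theorem.

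**Theorem 2 (Optimal certificate under dependence).** *Let $\lambda_{\max}(A)<1$. For every finite action family and every $u\ge0$, the two values in (3) agree, and*

$$\mathcal C_A(u)=\sup\big\{\mathcal R(G;Q):\ Q\in\mathcal Q(A),\ G\in L^2(Q),\ e_a(G;Q)\le u_a\ \text{ for all }a\big\}. \tag{4}$$

*The value is finite exactly when the actions cover $I$. It is then attained by a linear function under $Q_A$. If $A=0$, it is also attained under each fixed product of nondegenerate laws. With the further constraint $\operatorname{Var}_Q(G)\le v$, the supremum is $\min\{v,\mathcal C_A(u)\}$.*

For $A=0$ and mask actions, the first program maximizes $\sum_ix_i^2$ subject to $\sum_{i\in T_a}x_i^2\le u_a$. This is the packing LP of Anonymous (2027) in the variables $x_i^2$.

Theorem 1 turns every feasible $y$ into an inequality $\mathcal R\le\sum_ay_ae_a$. For the converse, ordinary SDP duality supplies only a positive semidefinite matrix. A Perron–Frobenius argument shows that a single nonnegative vector suffices (Appendix A.3). One linear function can therefore stand in for an arbitrary encoder under all actions at once.

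**Corollary 3 (Simultaneous witnesses).**

*(i) Let $\lambda_{\max}(A)<1$, $Q\in\mathcal Q(A)$ and $G\in L^2(Q)$. There is a linear $L$ with $\mathcal R(L;Q_A)=\mathcal R(G;Q)$ and $e_a(L;Q_A)\le e_a(G;Q)$ for every possible action $a$.*

*(ii) Let $A$ instead be indexed by $[K]$, with $\lambda_{\max}(A)<1$. Give each output $j$ a forbidden set $I_j\not\ni j$, a covering action family and energy bounds. Under $\mathcal N(0,(\mathrm{Id}-A)^{-1})$, one invertible linear encoder attains all $K$ uncapped envelopes.*

### 4.3 Strong dependence

Now let $A$ be unrestricted in spectrum. Call a connected component $V$ of the graph $\{ik:A_{ik}>0\}$ *critical* if $\lambda_{\max}(A_{VV})\ge1$. Let $I_0$ be the union of the other components. The *reduced instance* replaces each critical component by one isolated index, so that $\bar A=A_{I_0I_0}\oplus0$. In every action, it replaces each block $T$ by

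$$\bar T=(T\cap I_0)\cup\{V\text{ critical}:V\subseteq T\}.$$

**Theorem 4 (Every dependence matrix).** *For every $A$, the supremum in (4) is at most the value $\mathcal C_{\bar A}(u)$ of the reduced instance. Equality holds whenever all $u_a>0$.*

A critical component thus behaves as one factor, which is tested only by a block containing all of it.

Theorem 4 describes what pairwise bounds alone can certify. Knowing the law can give more. For a known Gaussian law, the SDP remains exact for any strength and signs of the correlations.

**Proposition 5 (A known Gaussian law).** *Let $Q$ be a nondegenerate centered Gaussian law, scaled so that the $I\times I$ block $M$ of its precision has unit diagonal. For mask actions covering $I$, the supremum of $\mathcal R(G;Q)$ subject to $e_a(G;Q)\le u_a$ equals the second line of (3), formed with this $M$.*

The upper bound here is the classical Wiener-chaos reduction. In contrast to Theorem 2, linear encoders need not attain the value (Section 6).

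### 4.4 Unknown intervention outcomes

An experiment may not sample from the conditional law. Call an intervention on $T_a$ *hard* if it keeps $C_{-T_a}$ and draws $C'_{T_a}$ conditionally independently of $C_{T_a}$ given $C_{-T_a}$. Setting the targets to constants is one example. Another is a causal intervention whose descendants are included in the mask and regenerated with fresh noise. For $C\sim Q$ and an everywhere defined $G$, put $b_a=\frac12\mathbb E(G(C')-G(C))^2$.

**Corollary 6 (The cost of unknown outcome laws).** *Let $\lambda_{\max}(A)<1$. The supremum of $\mathcal R(G;Q)$ over $Q\in\mathcal Q(A)$, encoders $G$, and hard interventions with $b_a\le u_a$ is exactly $2\,\mathcal C_A(u)$.*

No overlap between the intervention outcomes and the reference law is required.

## 5 FINITE-SAMPLE VALIDATION

The scheme of Anonymous (2027, Corollary 4) carries over. Freeze $G$ and collect $n_a\ge2$ independent pairs for each of $m$ actions. Suppose the half squared increments lie in $[0,B_a]$, with sample mean $\bar Y_a$ and unbiased sample variance $\hat v_a$. By the empirical Bernstein inequality (Maurer & Pontil, 2009), their population mean exceeds

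$$U_a=\bar Y_a+\sqrt{\frac{2\hat v_a\log(2m/\delta)}{n_a}}+\frac{7B_a\log(2m/\delta)}{3(n_a-1)}$$

with probability at most $\delta/m$. A union bound and Theorem 2 give the following.

**Corollary 7 (Validated certificate).** *Let $\lambda_{\max}(A)<1$ and $Q\in\mathcal Q(A)$. With probability at least $1-\delta$, $\mathcal R(G;Q)\le\sum_ay_aU_a$ for every $y$ feasible in (3), including one chosen from the data. For hard interventions with unknown outcomes, the same holds with the right side doubled.*

## 6 ANALYTIC EXAMPLES

**A coverage bound.** For mask actions,

$$\mathcal C_0(u)\le\mathcal C_A(u)\le\frac{\mathcal C_0(u)}{1-\lambda_{\max}(A)}. \tag{5}$$

The first inequality follows from $\mathcal Q(0)\subseteq\mathcal Q(A)$. For the second, the Neumann series gives $x^\top N_Tx\ge\sum_{i\in T}x_i^2$ when $x\ge0$, while $x^\top M^{-1}x\le|x|^2/(1-\lambda_{\max}(A))$. The upper bound is the variance certificate corresponding to the Caputo–Salez constant. Both ends of (5) can be far from the exact value.

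**Overlapping windows.** Place $n\ge3$ forbidden factors on a cycle, with $A_{i,i\pm1}=r<1/2$. Test all $n$ arcs of length $\ell$, where $2\le\ell<n$, with a common bound $u>0$. Put $\tau=\mathbf 1^\top N_T\mathbf 1$ for an arc $T$. Then

$$\mathcal C_A(u)=\frac{nu}{(1-2r)\tau},\qquad \mathcal C_0(u)=\frac{nu}{\ell}. \tag{6}$$

Indeed, $x=\sqrt{u/\tau}\,\mathbf 1$ gives the lower bound. The matrix $\sum_TN_T$ is circulant with row sums $\tau$. The nonnegative matrix $\sum_TH_T$ therefore has Perron vector $\mathbf 1$ and eigenvalue $n-(1-2r)\tau$. Hence $\sum_TN_T\succeq(1-2r)\tau M^{-1}$, which gives the upper bound.

For the three pair masks on three factors, (6) equals $3u(1-r)/(2(1-2r))$. The product certificate $3u/2$ is too small by an unbounded factor as $r\uparrow1/2$.

For general $\ell$, the entries of $(M_{TT})^{-1}\mathbf 1$ tend to $i(\ell+1-i)$ in this limit, so $\tau\to\ell(\ell+1)(\ell+2)/6$. The upper bound in (5) is then too large by the factor $\tau/\ell\to(\ell+1)(\ell+2)/6$.

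Discarding overlaps is also costly. Suppose $\ell$ divides $n$, and keep only $n/\ell$ disjoint arcs. Let $x$ equal $\sqrt u/2$ at both ends of each arc and zero elsewhere. Its arc energy increases with $r$ and equals $u$ at $r=1/2$, so $x$ is feasible. Its objective is at least $(\mathbf 1^\top x)^2/(n(1-2r))=nu/(\ell^2(1-2r))$. Every certificate based on this partition therefore loses a factor of at least $\tau/\ell^2$, whose limit exceeds $\ell/6$.

**One sequential action.** Let $n=2$ and $A_{12}=r<1$. Test only the action that refreshes the first factor and then the second. Here $H_1$ and $H_2$ project onto lines with cosine $r$, so the self-adjoint part of $H_1H_2$ has largest eigenvalue $r(1+r)/2$. Thus $\mathcal C_A(u)=2u/((1-r)(2+r))$.

**Linear encoders can fall short.** In Proposition 5, take three singleton tests with equal bounds. Let $M^{-1}$ be proportional to the matrix with diagonal $1$ and off-diagonal $-r$, where $0<r<1/2$. Up to a common scale, linear encoders maximize this quadratic form over $[-1,1]^3$ and reach $3+2r$. The construction of Appendix A.5, with $X_{ii}=1$ and $X_{ik}=-1/2$, reaches $3+3r$.

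## 7 DISCUSSION AND CONCLUSION

The fractional-cover certificate is the independent case of a Gaussian extremal principle. Under pairwise dependence bounds, neither nonlinear encoders nor non-Gaussian laws enlarge the worst case.

The matrix $A$ is a premise that must be justified from the reference law. Sharpness is over the class $\mathcal Q(A)$, and a particular law may admit a smaller certificate. When a critical component is present and some $u_a$ is exactly zero, we prove only the upper bound. As in the product case, the results use upper bounds on energies and do not address information retention. All results here are analytic; we report no experiments.

## A COMPLETE PROOFS

Inequalities between vectors are entrywise.

### A.1 Propagation of coordinate sensitivities

This subsection uses only the following structure. The $P_i$, $i\in I$, are orthogonal projections on a Hilbert space. The operator $P_T$ projects onto $\bigcap_{i\in T}\operatorname{ran}P_i$, with $P_\varnothing=\mathrm{Id}$. Finally, $\|P_iP_k-P_{\{i,k\}}\|\le A_{ik}$ and $\lambda_{\max}(A)<1$. Put $d_i(f)=\|E_if\|$, a continuous seminorm.

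An average of orthogonal projections is a positive semidefinite contraction whose fixed space is the intersection of their ranges. For nonempty $T$, the spectral theorem therefore gives the strong limits

$$\Big(\frac1{|T|}\sum_{k\in T}P_k\Big)^m\to P_T,\qquad\Big(\frac1{|T|}\sum_{k\in T}H_k\Big)^m\to H_T. \tag{7}$$

**Lemma 8 (One coordinate).** *The matrix $H_k$ is entrywise nonnegative, and $d(P_kf)\le H_k\,d(f)$.*

*Proof.* We have $(H_kx)_k=0$ and $(H_kx)_i=x_i+A_{ik}x_k$ for $i\ne k$. This gives nonnegativity. Also $d_k(P_kf)=0$.

Fix $i\neq k$, and let $Z$ project onto $\operatorname{ran}E_i\cap\operatorname{ran}E_k$. We use the classical invariance of the Friedrichs angle under orthogonal complements (see Kassabov, 2011, Lemma 3.9):

$$\|E_iE_k-Z\|=\|P_iP_k-P_{\{i,k\}}\|. \tag{8}$$

For completeness, $P_{\{i,k\}}$ is the spectral projection of $P_iP_kP_i$ at $1$. So the square of the right side is the supremum of $\sigma(P_iP_kP_i)\cap(0,1)$, with $\sup\varnothing=0$. The left side has the same description in terms of $E_kE_iE_k$. For $t\in(0,1)$,

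$$t\in\sigma(P_iP_kP_i)\iff1-t\in\sigma(P_iE_kP_i)\iff1-t\in\sigma(E_kP_iE_k)\iff t\in\sigma(E_kE_iE_k).$$

The middle step holds because $XX^*$ and $X^*X$ have the same nonzero spectrum. This proves (8).

Since $ZE_i=ZE_k=Z$,

$$E_iP_k=(\mathrm{Id}-Z)E_i-(E_iE_k-Z)E_k .$$

Applying this to $f$ and using (8) gives $d_i(P_kf)\le d_i(f)+A_{ik}d_k(f)$. □

**Lemma 9 (Blocks).** *Every $H_T$ is entrywise nonnegative. There is a finite $c$, depending only on $A$, such that for all $f$ and $T$,*

$$d(P_Tf)\le H_T\,d(f),\qquad \|E_If\|\le c\,\mathbf 1^\top d(f). \tag{9}$$

*Proof.* The case $T=\varnothing$ is trivial. Otherwise, let $B$ and $S$ be the two averages in (7). Lemma 8 and the triangle inequality give $d(Bf)\le S\,d(f)$. Since $S$ is nonnegative, induction gives $d(B^mf)\le S^md(f)$. Letting $m\to\infty$ proves the nonnegativity of $H_T$ and the first inequality.

Now take $T=I$. Then $S^m\to H_I=0$, so $S$ has spectral radius below one. Telescoping gives

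$$\|E_If\|\le\sum_{m\ge0}\|(\mathrm{Id}-B)B^mf\|\le\frac1n\sum_{m\ge0}\mathbf 1^\top d(B^mf)\le\frac1n\mathbf 1^\top(\mathrm{Id}-S)^{-1}d(f).\qquad\square$$

### A.2 The comparison theorem and its equality case

**Lemma 10 (Realization).** *Let $M$ be positive definite with unit diagonal. Suppose either that $Q$ is a nondegenerate centered Gaussian law with precision block $M$, or that $M=\mathrm{Id}$ and $Q$ is a product of nondegenerate laws. There is a linear isometry $x\mapsto G_x$ from $(\mathbb R^I,\|\cdot\|_*)$ into $L^2(Q)$ with $P_TG_x=G_{H_Tx}$. Consequently,*

$$\operatorname{Var}(G_x)=\mathcal R(G_x;Q)=x^\top M^{-1}x,\qquad e_a(G_x;Q)=x^\top N_ax. \tag{10}$$

*In the Gaussian case, $G_x$ is independent of $C_D$ and equals $x^\top C_I$ plus a linear function of $C_D$.*

*Proof.* We first find unit vectors $\xi_i$ with

$$E_k\xi_i=M_{ik}\xi_k\qquad(i,k\in I).$$

In the product case, take any centered unit-variance function of $C_i$. In the Gaussian case, let $\Lambda$ be the precision matrix and take $\xi_i=(\Lambda C)_i$. Its variance is $\Lambda_{ii}=1$. The identity follows from $E_kC_k=\xi_k$ and $E_kC_l=0$ for $l\ne k$.

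It follows that $\langle\xi_k,\xi_i\rangle=\langle\xi_k,E_k\xi_i\rangle=M_{ik}$. Hence $G_x=\sum_i(M^{-1}x)_i\xi_i$ defines an isometry. Moreover, $E_kG_x=x_k\xi_k=G_{MN_kx}$, so $P_kG_x=G_{H_kx}$. The limits (7), which use no sign condition on $M$, extend this to every block. In particular $P_IG_x=0$, and (10) follows from (1).

The last assertion follows from $\operatorname{Cov}(\xi_i,C_l)=\mathbf 1\{i=l\}$ and $\xi=MC_I+\Lambda_{ID}C_D$. □

*Proof of Theorem 1.* Let $p^*$ be $p$ with every word reversed, and put $q=p^*p$. Then $q$ has nonnegative coefficients, $q(P)=p(P)^*p(P)$, and $\|q(H)\|_*=\theta$, where $\theta=\|p(H)\|_*^2$.

Apply the first inequality in (9) along each word, using the nonnegativity of the $H_T$, and sum over words. This gives

$$d\big(q(P)^mf\big)\le q(H)^md(f).$$

Now use the second inequality in (9), the bound $d_i(f)\le\|f\|$, and the equivalence of norms on $\mathbb R^I$. There is a constant $c'$, independent of $m$ and $f$, such that

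$$\|E_I\,q(P)^mf\|\le c'\theta^m\|f\| .$$

Every $P_T$ commutes with $E_I$, so $q(P)E_I$ is self-adjoint. Therefore

$$\|p(P)E_I\|^{2m}=\|q(P)E_I\|^m=\|q(P)^mE_I\|\le c'\theta^m .$$

Taking $m$th roots and letting $m\to\infty$ proves (2). Under $Q_A$, Lemma 10 gives $p(P)E_IG_x=G_{p(H)x}$, so equality holds. □

### A.3 Optimality of the certificate

Write $H_a^*$ for the $*$-adjoint of $H_a$, obtained by reversing its words, and put $S_a=(H_a+H_a^*)/2$. This matrix is entrywise nonnegative and is a $*$-self-adjoint contraction. By the definition of $N_a$,

$$MN_a=\mathrm{Id}-S_a. \tag{11}$$

**Lemma 11 (No duality gap).** *The two values in (3) agree. If the actions cover $I$, they are finite and the supremum is attained. Otherwise both are infinite.*

*Proof.* For feasible $x$ and $y$, we have $x^\top M^{-1}x\le\sum_ay_ax^\top N_ax\le y^\top u$. So the first value is at most the second. If $i$ is uncovered, every $H_T$ in use fixes the $i$th basis vector. All its nonnegative multiples are then feasible, and both values are infinite.

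Assume coverage. In

$$x^\top N_ax=\sum_w\pi_a(w)\big(\|x\|_*^2-\langle x,H_{T_1}\cdots H_{T_\ell}x\rangle_*\big),$$

each term is nonnegative. A term of positive probability vanishes only if each projection in turn preserves the norm of $x$ and hence fixes it. This forces $x_T=0$ for every block of the word. Thus $\sum_aN_a\succ0$, and the feasible set of the first program is compact.

Suppose first that $u>0$, and let $\Delta=\{y\ge0:y^\top u=1\}$. For small $\varepsilon\geq0$, add $\varepsilon$ to every off-diagonal entry of $A$, and mark the resulting objects with a superscript $\varepsilon$. Define

$$g_\varepsilon(y)=\min\Big\{\sum_ay_a\,x^\top N_a^\varepsilon x+\varepsilon|x|^2:\ x^\top(M^\varepsilon)^{-1}x=1\Big\}.$$

By (11), this is the least eigenvalue of

$$\sum_ay_a(\mathrm{Id}-S_a^\varepsilon)+\varepsilon M^\varepsilon ,$$

which is self-adjoint for the perturbed inner product. For $\varepsilon>0$ and $y\ge0$, all its off-diagonal entries are strictly negative. By Perron–Frobenius, its least eigenvalue is simple and has a positive normalized eigenvector $x$. Hence $g_\varepsilon$ is differentiable at $y$, with $\partial_ag_\varepsilon(y)=x^\top N_a^\varepsilon x$.

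Let $y^\varepsilon$ maximize $g_\varepsilon$ on $\Delta$, with eigenvector $x^\varepsilon$. The derivative toward each vertex of $\Delta$ is nonpositive, so for every $a$,

$$\frac{(x^\varepsilon)^\top N_a^\varepsilon x^\varepsilon}{u_a}\le\sum_by_b^\varepsilon\,(x^\varepsilon)^\top N_b^\varepsilon x^\varepsilon\le\max_\Delta g_\varepsilon .$$

As $\varepsilon\downarrow0$, $g_\varepsilon\to g_0$ uniformly on $\Delta$. Put $\gamma=\max_\Delta g_0$, which is positive because $\sum_aN_a\succ0$. A subsequence of $x^\varepsilon$ converges to some $x\ge0$ with $\|x\|_*=1$ and $x^\top N_ax\le\gamma u_a$ for all $a$. Thus $x/\sqrt\gamma$ is feasible for the first program, with value $1/\gamma$. If $y$ maximizes $g_0$ on $\Delta$, then $y/\gamma$ is feasible for the second program, with the same value.

For general $u\ge0$, apply this to $u+\eta\mathbf 1$ with $\eta>0$. The second value at $u$ is at most the common value at $u+\eta\mathbf 1$. By compactness, the latter decreases to the first value at $u$ as $\eta\downarrow0$. □

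*Proof of Theorem 2.* Let $y$ be feasible in (3), and put $s=\sum_ay_a$. Let $p_a$ be the polynomial in (1), so that $p_a(P)=W_a$. Define

$$p=s+\tfrac12\sum_ay_a(p_a+p_a^*).$$

By (11),

$$p(H)=\sum_ay_a(\mathrm{Id}+S_a)=2s\,\mathrm{Id}-M\sum_ay_aN_a .$$

The first expression shows that this $*$-self-adjoint matrix has nonnegative spectrum. The second, with the feasibility of $y$, bounds its spectrum above by $2s-1$. Theorem 1 therefore gives $\|p(P)E_I\|\le2s-1$ for every $Q\in\mathcal Q(A)$.

Put $g=E_IG$. Since $W_aP_I=P_IW_a=P_I$, we have $e_a(G;Q)=e_a(g;Q)$. Hence

$$\sum_ay_ae_a(G;Q)=2s\|g\|^2-\langle g,p(P)g\rangle\ge\|g\|^2=\mathcal R(G;Q). \tag{12}$$

The supremum in (4) is thus at most the second value in (3). By Lemma 10, it is at least the first value. This already holds under $Q_A$ or, when $A=0$, under any fixed nondegenerate product law. Lemma 11 gives equality, the finiteness criterion and attainment.

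Finally, $\mathcal R\le\operatorname{Var}(G)$ always holds, with equality for $G_x$. Scaling a suitable feasible $x$ gives the capped value. □

*Proof of Corollary 3.* (i) Consider the compact set $\{x\ge0:\|x\|_*^2=\mathcal R(G;Q)\}$. For any finite action family, Theorem 2 with $u_a=e_a(G;Q)$, followed by scaling, gives a point of this set with $x^\top N_ax\le e_a(G;Q)$ throughout the family. These constraints are closed, so by compactness one point satisfies all of them. Take $L=G_x$.

(ii) Let $x^{(j)}$ be optimal for output $j$, and set

$$F_j(c)=tc_j+\sum_{i\in I_j}x_i^{(j)}c_i .$$

By Lemma 10, $F_j$ differs from the corresponding extremizer by a function of its allowed factors. This changes neither its residual nor its energies. For $t>\max_j\sum_ix_i^{(j)}$, the matrix of $F$ is strictly diagonally dominant and hence invertible. □

### A.4 Critical components

*Proof of Theorem 4.* **Upper bound.** If $A_{ik}=0$ for $i\ne k$, then $P_iP_k=P_{\{i,k\}}$, so $P_i$ and $P_k$ commute. By (7), block projections on disjoint unions of components commute. For a component $V$, the projection $P_V$ also commutes with every $P_k$, $k\in V$. It therefore commutes with every $P_T$.

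Consider the family consisting of $P_i$ for $i\in I_0$ and $P_V$ for critical $V$. It satisfies the hypotheses of Appendix A.1 with matrix $\bar A$, and its total intersection projection is $P_I$. Let $\bar d$ and $\bar H$ denote its sensitivity vector and matrices.

Given $T$, let $T'$ be the union of $T\cap I_0$ and the critical components contained in $T$, and let $T''=T\setminus T'$. Then $P_T=P_{T''}P_{T'}$, and $P_{T'}$ is the block projection of the new family for $\bar T$. The contraction $P_{T''}$ commutes with every member of that family. Therefore

$$\bar d(P_Tf)\le\bar d(P_{T'}f)\le\bar H_{\bar T}\,\bar d(f).$$

Both inequalities in (9) thus hold with $\bar d$ and $\bar H_{\bar T}$ in place of $d$ and $H_T$. The proofs of (2) and (12) now apply unchanged and give the bound $\mathcal C_{\bar A}(u)$.

**Lower bound.** For critical $V$, let $\lambda_V\ge1$ be the Perron eigenvalue of $A_{VV}$, and let $z_V$ be a positive eigenvector of Euclidean norm one. For $0<\varepsilon<1$, obtain $A^\varepsilon$ by multiplying each critical block by $(1-\varepsilon)/\lambda_V$. Then $A^\varepsilon\le A$ entrywise and $\lambda_{\max}(A^\varepsilon)<1$, so $Q_{A^\varepsilon}\in\mathcal Q(A)$. The associated inner product and the matrices $H_T^\varepsilon$ are block diagonal over the components.

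Since $M^\varepsilon z_V=\varepsilon z_V$, the vector $h_V=\sqrt\varepsilon\,z_V$ has unit $*$-norm. If $V\subseteq T$, then $H_T^\varepsilon h_V=0$. Otherwise,

$$\|h_V-H_T^\varepsilon h_V\|_*^2=\varepsilon\,z_V^\top N_T^\varepsilon z_V=O(\varepsilon).$$

The last step holds because every proper principal submatrix of the irreducible matrix $A_{VV}/\lambda_V$ has spectral radius below one. As the $H_T^\varepsilon$ are contractions, induction along a word gives

$$H^\varepsilon_{T_1}\cdots H^\varepsilon_{T_\ell}h_V=\mathbf 1\{\text{no }T_k\text{ contains }V\}\,h_V+O(\sqrt\varepsilon)$$

in $*$-norm. The indicator is exactly the action of the reduced word on the isolated index $V$.

Let $\bar x$ be feasible for the reduced first program, and put $x^\varepsilon=\bar x_{I_0}+\sum_V\bar x_Vh_V$. Its objective equals that of $\bar x$, and its energies converge to those of $\bar x$. Since $u>0$, for each $\eta\in(0,1)$ the vector $(1-\eta)x^\varepsilon$ satisfies all energy bounds once $\varepsilon$ is small. Lemma 10 realizes it under $Q_{A^\varepsilon}$. Let $\eta\downarrow0$ and take the supremum over $\bar x$. □

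### A.5 A known Gaussian law

*Proof of Proposition 5.* Given $C_D$, the vector $C_I$ is Gaussian with covariance $M^{-1}$. Its $L^2$ space is the orthogonal sum of the Wiener chaoses. The chaos of order $k$ is the symmetric $k$th tensor power of $(\mathbb R^I,\langle\cdot,\cdot\rangle_*)$, and $P_T$ acts on it as $H_T^{\otimes k}$ (Janson, 1997, Chapter 4).

Because $H_T$ is an orthogonal projection, $H_T^{\otimes k}\preceq H_T\otimes\mathrm{Id}$ for $k\ge1$, in the order defined by the $*$-inner product. For feasible $y$,

$$\sum_ay_a\big(\mathrm{Id}-H_{T_a}^{\otimes k}\big)\succeq\Big(\sum_ay_a(\mathrm{Id}-H_{T_a})\Big)\otimes\mathrm{Id}\succeq\mathrm{Id}.$$

Summing over $k\geq1$ and averaging over $C_D$ gives $\mathcal R\le\sum_ay_ae_a$.

Coverage makes the SDP strictly feasible. By SDP duality, its value equals $\operatorname{tr}(M^{-1}X)$ for some $X\succeq0$ with $\operatorname{tr}(N_{T_a}X)\le u_a$ for all $a$. Write $X=\sum_{l=1}^nx^{(l)}x^{(l)\top}$. Partition the range of the allowed factor $C_j$ into sets $J_1,\dots,J_n$ of probability $1/n$, and put

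$$G=\sqrt n\sum_l\mathbf 1\{C_j\in J_l\}\,G_{x^{(l)}} .$$

Each $E_T$ commutes with multiplication by these indicators, and every $G_x$ is independent of $C_j$. Lemma 10 gives $\|E_TG\|^2=\operatorname{tr}(N_TX)$ for all $T\subseteq I$. Taking $T=T_a$ and $T=I$ proves attainment. □

### A.6 Hard interventions

*Proof of Corollary 6.* Given $C'$, the conditional law of $C$ is $Q(\cdot\mid C_{-T_a})$, and $G(C')$ is a constant. Hence

$$\mathbb E\big[(G(C)-G(C'))^2\mid C'\big]\ge\operatorname{Var}_Q(G\mid C_{-T_a}).$$

Averaging gives $e_a\le2b_a$. Theorem 2 then yields $\mathcal R\le\mathcal C_A(2u)=2\,\mathcal C_A(u)$.

Conversely, take $Q=Q_A$ and $G=\sqrt2\,G_x$, with $x$ feasible in (3). Let each intervention set its targets to $\mathbb E[C_{T_a}\mid C_{-T_a}]$. Since $G$ is linear, $G(C')=(P_{T_a}G)(C)$. Thus $b_a=\frac12\|E_{T_a}G\|^2=x^\top N_{T_a}x\le u_a$, while $\mathcal R(G;Q_A)=2x^\top M^{-1}x$. Taking the supremum over $x$ completes the proof. □
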